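# THE NUMBER OF EXAMPLES NEEDED BY THE n-STEP "B.M.W." SYNTHESIS METHOD FOR LINEAR PROGRAMS WITH SEPARATE ACCUMULATORS

Claude

*Autonomous unpublished manuscript*

**Summary :**

Jouannaud and Kodratoff characterized the functions synthesized by one step of the Boyer–Moore–Wegbreit matching algorithm. They stated that the first three examples determine such a function, and proposed that the first $n+2$ would do for $n$ steps. We prove a characterization for every $n$, for programs which neither copy nor erase a recursive result or an accumulator, and which update their accumulators separately. For one step, the first five examples suffice and the first four do not. For $n$ steps, any $5n+11$ consecutive examples suffice if their ranks are at least $10^7(2n+6)^5$, while no $n+1$ examples suffice. Thus the proposed statement is false for every $n$, but the least number of examples is linear in $n$, whatever the size of the programs.

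## 1. INTRODUCTION

SUMMERS' method [10] turns examples $x_k\to F(x_k)$ into expressions called fragments, and looks for recurrences between consecutive fragments. JOUANNAUD and KODRATOFF [3] combine it with the BMW matching algorithm. Their main theorem identifies the functions synthesized in one step with those computed by a restricted program scheme. It rests on their Lemma 11, according to which two instances of the scheme that agree on $x_0,x_1,x_2$ are equivalent. Their conclusion names the corresponding statement for $x_0,\dots,x_{n+1}$ as the key to $n$ steps.

Lemma 11 fails when the scheme has several data variables, a case which [3] allows and uses. We replace it by a sharp statement, and then treat every $n$. The class is the one described in the summary. We show that some such limitation is needed.

KODRATOFF [5] states that the number of examples needed for a function of a related class can be computed; we know that paper only from its abstract. LE BLANC [6] formalizes iterated BMW matching, and KITZELMANN and SCHMID [4] extend SUMMERS' method to systems of equations. Decidable cases of the equivalence of tree transducers are surveyed in [7]. MAYER, HAMZA and KUNČAK [8] give test sets for tree-to-string functions without accumulators. Equalities of words with pumped factors are studied in [2] and [9], and SAARELA [9] bounds the number of tests by the number of pumped factors. In our problem the loops are nested, the accumulators are arbitrarily many, and the output atoms change at each iteration.

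Sections 2 and 3 adapt the definitions and the domain construction of [3]. The new work is in section 4.

## 2. SYNTHESIS METHODOLOGY

We begin with an example. Let $x_k$ be the list of atoms $(0\ 1\ \dots\ 3k)$. Put $u(j)=(3j,\ 2j+2,\ 2j+2)$ and $w(j)=(j+2,\ 2j)$, and let $F(x_k)$ be the concatenation
$$u(0)\cdots u(k-1)\,w(k-1)\cdots w(0).$$
Then $F(x_0)$ is empty and

$F(x_1)=(0\ 2\ 2\ 2\ 0)$,

$F(x_2)=(0\ 2\ 2\ 3\ 4\ 4\ 3\ 2\ 2\ 0)$,

$F(x_3)=(0\ 2\ 2\ 3\ 4\ 4\ 6\ 6\ 6\ 4\ 4\ 3\ 2\ 2\ 0)$,

$F(x_4)=(0\ 2\ 2\ 3\ 4\ 4\ 6\ 6\ 6\ 9\ 8\ 8\ 5\ 6\ 4\ 4\ 3\ 2\ 2\ 0)$.

Let $\tilde F(x_k)$ be the reversal of $F(x_k)$. The first four values are palindromes and the fifth is not. So four examples do not separate $F$ from $\tilde F$.

### 2.1. Notations and definitions

Inputs and outputs are binary cons-trees, and $|T|$ is the number of leaves of $T$. A *reduction* is a composition of car and cdr. We write $u \bmod b$ for what remains of $u$ after all right factors $b$ have been removed.

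A set $G$ of reductions is an *antichain* if no member is a proper right factor of another. The members of $G$ all select atoms in some tree if and only if $G$ is a finite antichain. The smallest such tree, with distinct atoms, is written $\mathrm{ad}(G)$.

**Definition :** Let $\alpha$ be a tree with one atom $*$, selected by a nonempty reduction $b$. The *ascending linear domain* $(x_0,\alpha)$ consists of $x_0$ and the trees $x_{k+1}=\alpha[*\leftarrow x_k]$, the atoms other than nil being renamed apart. We call $k$ the *rank* of $x_k$.

We write $b=e^q$, where $e$ is not a proper power. Let $\pi$ select the atom reached by following the path $bbb\dots$ in $x_0$. The predicate $p_0=\mathrm{atom}.\pi$ is true at $x_0$ and false at the other $x_k$ [3].

Suppose that each atom of $F(x_k)$ is nil or occurs in $x_k$. The *fragment* $f_k$ is obtained from $F(x_k)$ by replacing each atom other than nil by the reduction which selects it in $x_k$, applied to a variable $x$.

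### 2.2. Matching in n steps

A finite sequence of expressions has a *0-step match* if it is constant. An *$n$-step match* consists of the following data.

1. A generalization. Each occurrence of a data variable is renamed as one of several copies of it, and some occurrences of nil become distinct accumulators $z_j$.
2. Relations
$$f_{i+1}(\vec x,\vec z)=h_i\big(\vec x,\ f_i(c(\vec x),\dots,g_{j,i}(\vec x,z_j),\dots)\big).$$
Here $c$ applies to each data variable its own power $e^r$, with $0\le r\le q$. The last argument of $h_i$ and of $g_{j,i}$ occurs exactly once.
3. An $(n-1)$-step match of each sequence $(h_i)_i$ and $(g_{j,i})_i$, the last argument being treated as an accumulator.

Up to renaming and unused variables, there are finitely many candidates to try.

## 3. THE SYNTHESIS ALGORITHM AND THE RESTRICTED PROGRAM SCHEMES

**Synthesis algorithm**

1. Compute $b$ and $\pi$ from the domain.
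2. Compute the fragments $f_0,\dots,f_m$ of the given examples, where $m\ge n$.
3. Find any $n$-step match.
4. Write its relations as a program of the scheme below.

**Program scheme 0 :** A procedure is a cons-expression whose leaves are nil, reductions of data variables, and exactly one occurrence of a parameter $y$.

**Program scheme n :** A procedure has the form
$$
\begin{aligned}
P(\vec x,xx,y)&\leftarrow P'(\vec x\,',xx,y,\mathrm{nil},\dots,\mathrm{nil})\\
P'(\vec x\,',xx,z_0,\dots,z_s)&\leftarrow \text{if } p_0(xx)\text{ then } f(\vec x\,',z_0,\dots,z_s)\\
&\qquad\text{else } h\big(\vec x\,',b(xx),P'(c(\vec x\,'),b(xx),\dots,g_j(\vec x\,',b(xx),z_j),\dots)\big).
\end{aligned}
$$
In the first line, $\vec x\,'$ is a list of copies of the variables $\vec x$. The substitution $c$ is as in 2.2. The cons-expression $f$ has leaves nil and reductions of data variables, and contains each $z_j$ exactly once. The procedures $h$ and $g_j$ are of scheme $n-1$.

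A *program* is defined in the same way, without $y$ and $z_0$, and with a single input $x$ which also initializes $xx$. Its fragment $f_k$ is its symbolic value on an input of rank $k$. Two programs with the same $b$ are *equivalent* if all their fragments coincide. By unfolding, an $n$-step match of $f_0,\dots,f_m$ is the same thing as a program of scheme $n$ with these first fragments.

**Restriction :** Let $k$ range over $\mathbb N$ and $u$ over the reductions occurring in $f_k$. The program is *restricted* if both of the following sets are antichains:
$$X_0=\{\pi\}\cup\{ub^{-k} : b^k\text{ is a right factor of }u\},$$
$$\mathcal A=\{b\}\cup\{u\bmod b : b^k\text{ is not a right factor of }u\}.$$

**Remark :** The syntax of [3] does not explicitly forbid copying, erasing, or passing values between accumulators. Copying permits exponential growth, whereas [3] asserts linear growth. Passing values destroys every bound on the number of examples. Indeed, take $h=y$, $f=z_1$, $g_j=z_{j+1}$ for $j<s$, and $g_s=\mathrm{cons}(\mathrm{nil},z_1)$. The first $s$ fragments are nil, and the next is not. We do not treat erasing.

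Let $\mathcal P_n$ be the set of fragment sequences of restricted programs of scheme $n$. Let $\mathcal S_n$ be the set of fragment sequences of functions on ascending linear domains which the algorithm can recover in full from finitely many examples. A set of ranks is a *test set* for a class of programs if any two of them, with the same $b$, which agree at these ranks are equivalent. Throughout, $n\ge1$ and
$$\nu=2n+6 .$$

**Theorem 1 :** $\mathcal S_n=\mathcal P_n$. *Every member is synthesized from the examples of ranks $0,\dots,m(n)$, whichever match is chosen. Here $m(1)=4$, and $m(n)=10^7\nu^5+5n+10$ for $n\ge2$.*

**Theorem 2 :** *For scheme 1, $\{0,1,2,3,4\}$ is a test set and $\{0,1,2,3\}$ is not.*

**Theorem 3 :** (a) *Any $5n+11$ consecutive ranks, all at least $10^7\nu^5$, form a test set for the programs of all the above schemes which satisfy $|f_k|=O(k^n)$. These include all programs of scheme $n$.*

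(b) *Neither $\{0,\dots,n+2\}$ nor any set of $n+1$ ranks is a test set for the restricted programs of scheme $n$.*

We first give a closed form for the fragments. A *context* is a tree with one hole, and contexts are multiplied by substitution.

**Definition :** A *frame* of depth 0 is a tree $v$, its *core*, and its value at every rank has the shape of $v$. A frame of depth $n$ consists of a core $v$, an *upper arm* $H$, and a *lower arm* $G^z$ for each leaf $z$ of $v$. Each arm is a frame of depth $n-1$ with one leaf of its core designated as the hole. The value at rank $k$ is
$$T_k=H_{k-1}\cdots H_0\; v\big[z\leftarrow G^z_0\cdots G^z_{k-1}z\big].$$
The contexts $H_i$ and $G_i^z$ are the *blocks*, and the final leaf $z$ is the *tip* of its arm. An arm is *trivial* if all its blocks are bare holes.

Each leaf of $T_k$ is a copy of a leaf of some core, reached through nested blocks of indices $k>i_1>\dots>i_m$. It carries a label in a complex vector space. For each core leaf, this label is an affine function of $(k,i_1,\dots,i_m)$.

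Equivalence and test sets are defined for frames as for programs, over all label spaces.

**Lemma 1 :** *The fragments of a program of scheme $n$, or of any program with $|f_k|=O(k^n)$, are the values of a frame of depth $n$.*

**Proof :** Unfolding gives the displayed formula, with $c^{k-1-i}$ applied in the blocks of index $i$ and $c^k$ in the core. So each reduction in $f_k$ is $we^l$, where $w$ is written in the program, $l$ is affine in the indices, and $l\le qk$. Move all right factors $e$ of $w$ into the exponent. Label the leaf by a basis vector for what remains of $w$, together with the exponent. Give nil its own basis vector.

A core at nesting depth $m$ occurs $\binom km$ times. Hence $|f_k|=O(k^n)$ holds exactly when all cores deeper than $n$ are bare holes, and these can be deleted. ∎

**First part of the proof of Theorem 1 :** $\mathcal S_n\subseteq\mathcal P_n$.

Each reduction $u$ of $f_k$ selects an atom of $x_k$. If $b^k$ is a right factor of $u$, then $ub^{-k}$ selects an atom of $x_0$. Otherwise $u\bmod b$ selects an atom of $\alpha$. Since $\pi$ and $b$ also select atoms of these trees, the synthesized program is restricted.

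**Second part of the proof :** $\mathcal P_n\subseteq\mathcal S_n$.

*First step.* The form $we^l$ with $l\le qk$ shows that $X_0$ and $\mathcal A$ are finite. Take $x_0=\mathrm{ad}(X_0)$ and $\alpha=\mathrm{ad}(\mathcal A)$, with $*$ at $b$.

*Second step.* Every reduction of $f_k$ now selects an atom of $x_k$. The fragments computed from the examples are therefore those of the program, and a match exists.

*Third step.* Any match gives a program of scheme $n$ with the same fragments up to rank $m(n)$. By Theorems 2 and 3, it is equivalent to the given program. ∎

## 4. THE NUMBER OF EXAMPLES

Call a polynomial *positive* if it is a combination of the $\binom kj$ with nonnegative integer coefficients, zero included. Sizes of values, and lengths of paths to holes and tips, are positive polynomials of degree at most the depth.

**Lemma 2 :** *Let $P$ be positive of degree at most $n$. Then $P$ is nondecreasing on $\mathbb N$. If $P\neq0$, then $P(k)>0$ for $k\ge\deg P$. For $k\ge n$, $P$ is constant or strictly increasing. For fixed $i\ge0$, $P(k+i)-P(i)$ is positive. Finally,*
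$$P(k+t)\le(1+4nt/k)\,P(k)\qquad(t\ge1,\ k\ge2nt).$$

**Proof :** It suffices to check this for each $\binom kj$. For the inequality, use $\binom{k+1}j/\binom kj\le1+2n/k$ and $\exp s\le1+2s$ on $[0,1]$. ∎

We also use two classical facts.

- If $D$ is an integer-valued polynomial of degree at most $n$ and $\zeta^{D(t)}$ is constant on $n+1$ consecutive integers, then it is constant on $\mathbb Z$. This follows from Newton interpolation.
- Two sequences with periods $p$ and $p'$ which agree at $p+p'$ consecutive places are equal (FINE and WILF [1]).

Nodes are identified with their addresses, read from the root. We write $\eta_i$ for the address of the hole of $H_i$. Thus $T_{k+1}$ contains at $\eta_k$ a copy of the shape of $T_k$, extended at its tips. Primes refer to a second frame $T'$.

A subtree hanging off a path is a *tooth*. The *letter* at an internal node of the path is its tooth, together with the side on which it hangs. We encode letters as vectors: each pair (side, shape) has an indicator coordinate and its own coordinates for the leaf labels. The size of the tooth is then a linear function of the indicator coordinates.

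### 4.1. Lower bounds

The functions $F$ and $\tilde F$ of section 2 have restricted programs of scheme 1. Take $b=\mathrm{cdr}^3$, one accumulator, and three data variables moved by $\mathrm{cdr}$, $\mathrm{cdr}^2$ and $\mathrm{cdr}^3$. This proves the negative part of Theorem 2, and contradicts Lemma 11 of [3].

Given such a list program of scheme $n$, replace its final nil by $y$ and use it as $h$, with $c$ the identity. We get a program of scheme $n+1$ whose fragment is the concatenation $f_{k-1}\cdots f_0$. Applied to both programs, this delays the first disagreement by one rank. So $\{0,\dots,n+2\}$ is not a test set for scheme $n$.

Now let $k_0,\dots,k_n$ be distinct ranks. Let $L_k$ be the list of $k$ nils, and let $R=\mathrm{cons}(L_{k_0},\square)$. For positive polynomials $P,Q$ of degree at most $n$, the trees
$$R^{P(k)}\,\mathrm{cons}\big(L_k,\ R^{Q(k)}\mathrm{nil}\big)$$
are the fragments of a restricted program of scheme $n$. Indeed, put $R^{P(0)}$ and $R^{Q(0)}$ in the core, and realize the differences of $P$ and $Q$ recursively in the arms.

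Let $\Omega(k)=\prod_{i=1}^n(k-k_i)$, and choose a positive $P$ of degree $n$ such that $P+\Omega$ is positive. The programs for $(P+\Omega,P)$ and $(P,P+\Omega)$ agree exactly at $k_0,\dots,k_n$. This proves Theorem 3(b).

### 4.2. Frames with the same upper path

**Lemma 3 :** *Let $J=[K,K_1]$, with $K\ge n-1$ and $|J|\ge n+2$. Suppose that $[K,K_1-2]$ is a test set for depth $n-1$. If two frames of depth $n$ agree on $J$, and $\eta_k=\eta'_k$ on $[K,K_1-2]$, then they are equivalent.*

**Proof :** On $[K,K_1-2]$ the contexts $H_k$ and $H'_k$ have the same shape. Label their holes 1 and their other leaves 0. The test set shows that they have the same shape at all ranks. So the upper blocks occupy the same places in $T_k$ and $T'_k$.

For $i\le K_1-2$, block $i$ is seen at two ranks of $J$. This determines each of its labels as an affine function of $k$. Regard the two coefficients of this function as a single label, and mark the hole by a new coordinate. The test set then shows that the upper arms agree for all $i$ and $k$.

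Remove the upper arms, leaving trees $S_k$. For $K\le k<K_1$, the tips of the nontrivial arms are the leaves of $S_k$ which are internal in $S_{k+1}$. This pairs off the nontrivial arms of the two frames, so that paired tips have equal addresses at $n+1$ ranks or more. The lengths of these addresses are therefore equal polynomials. So paired arms start at the same node, and their blocks of index at most $K_1-2$ occupy the same places. As before, paired arms agree at all ranks.

The cores now have the same shape. Their labels are affine in $k$ and agree at two ranks, hence at all ranks. ∎

For depth 0, any two ranks form a test set.

### 4.3. Five examples for scheme 1

The next proof encodes words by polynomials, as in [9].

**Lemma 4 :** *Let $W_k=u(0)\cdots u(k-1)\,v(k)\,w(k-1)\cdots w(0)$, where $u(j),v(j),w(j)$ are words of fixed lengths $a,L,s$ whose letters are vectors affine in $j$. Two such sequences which agree for $k\le4$ are equal.*

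**Proof :** Comparing lengths gives $L=L'$ and $a+s=a'+s'$. Identify a word with the polynomial in $X$ having its letters as coefficients. Let $Z=X^{a+s}$, and let $E$ be the shift $k\mapsto k+1$. Second differences of affine letters vanish, so only the two ends contribute to
$$(E-X^a)^2W_k=P+X^{L+2a}Z^kQ .$$
Here $P$ and $Q$ are polynomials independent of $k$, and $\deg P<2a$. Consequently
$$(E-X^a)^2(E-X^{a'})^2(W_k-W'_k)=N_0+Z^kN_1,$$
where
$$N_0=(1-X^{a'})^2P-(1-X^a)^2P',$$
$$N_1=X^{L+2a}(Z-X^{a'})^2Q-X^{L+2a'}(Z-X^a)^2Q'.$$
The left side vanishes at $k=0$. But $\deg N_0<2a+2a'$, while $X^{2a+2a'}$ divides $N_1$. So $N_0=N_1=0$, and the recurrence gives $W_k=W'_k$ for all $k$. ∎

**Proof of Theorem 2 :** Let two programs of scheme 1 agree for $k\le4$. Their upper hole addresses $\eta,\eta'$ are constant. If these are equal, apply Lemma 3. So suppose that $\eta\ne\eta'$ and $|\eta|\ge|\eta'|$.

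The node $\eta'\eta$ of $T_3$ carries at least $|T_1|$ leaves, which is more than any tooth of $H$. Hence it is a prefix of $\eta\eta$. Then $\eta'$ is a prefix of $\eta$, so $\eta\eta'$ is also a prefix of $\eta\eta$. Thus $\eta$ and $\eta'$ commute. They are powers of a primitive word $\rho$, and $|\eta|\ge|\eta'|+|\rho|$.

Let $\ell_k$ be the depth at which the path $\rho^\omega$ reaches a leaf of $T_k$. We have $\ell_{k+1}\ge\ell_k+|\eta|>\ell_k+|\eta'|$. So for $k\le3$ the path ends at the tip of a nontrivial arm of $T'$, whose blocks have a hole address $\gamma'$ with $|\gamma'|\ge|\rho|$. Since $\gamma'\gamma'$ is a factor of $\rho^\omega$, the Fine–Wilf theorem shows that $|\rho|$ divides $|\gamma'|$. The path therefore follows this arm at every rank.

Consider in $T$ the arm attached to the leaf of $T_0$ where the path ends. If it is nontrivial, then $\ell_2-\ell_1=\ell_1-\ell_0>|\eta|$, so the path ends at its tip in $T_1$ as well. Its hole address has length $|\gamma'|+|\eta'|-|\eta|$, a multiple of $|\rho|$. So in either case the path ends at the tip of this arm at every rank.

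Apply Lemma 4 to the words of tooth sizes along the path. They agree for all $k$. For large $k$, the core segment of $T$ lies within the lower arm of $T'$, and the core segment of $T'$ lies within the upper arm of $T$. So all teeth are bounded, and all arms off the path are trivial. The full letters are then affine, and Lemma 4 applies to them. The last leaves agree because their labels are affine in $k$. ∎

### 4.4. Two readings of one word

In this subsection $D$ is an integer-valued polynomial with $1\le\deg D\le n$ and $D(0)=0$. Let $\mu$ be its *oscillation* $\max D-\min D$ on $\{0,\dots,\nu-1\}$. Let $d$ be the gcd of its values on $\mathbb Z$, so that $1\le d\le\mu$. For an interval $I$ of integers, $I_r$ denotes $I$ with $r\mu$ points removed at each end.

**Lemma 5 :** *Let $\zeta\ne0$, and suppose that $a_0+a_1t=\zeta^{D(t)}(a'_0+a'_1t)$ for $0\le t<\nu$, the four coefficients not all being zero. Then $\zeta^d=1$.*

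**Proof :** Neither affine function is zero. If they are proportional, then $\zeta^{D(t)}$ is constant with at most one exception. It is then constant on $n+1$ consecutive integers, hence on $\mathbb Z$, and we are done.

Otherwise $z_t=\zeta^{D(t)}$ equals $R(t)$ for a Möbius transformation $R$. So the $z_t$ are distinct and have the same cross-ratios as their indices. We derive a contradiction.

The $\nu-1$ increments of $D$ are nonzero and change sign at most $n-1$ times. So $D$ is strictly monotone on four consecutive points. Numbering them from 0, their cross-ratio gives
$$z_0z_1+z_2z_3+3(z_0z_3+z_1z_2)=4(z_0z_2+z_1z_3).$$
The highest and lowest powers of $\zeta$ here have coefficient 1. Hence $\zeta$ and $\zeta^{-1}$ are algebraic integers.

Suppose that $|\zeta|\ne1$. The real function $\log|R(t)|-D(t)\log|\zeta|$ is smooth except at two points at most. Its derivative is rational, with numerator of degree at most $n+3$, and does not tend to zero at infinity. By Rolle's theorem the function has at most $n+6<\nu$ zeros, which is false. So $|\zeta|=1$. By applying field automorphisms to the hypothesis, we get the same for every conjugate of $\zeta$.

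Finally, the points $0,1,2,5$ give
$$8(z_1-z_0)(z_5-z_2)=3(z_2-z_0)(z_5-z_1).$$
Since 3 and 8 are coprime, $(z_2-z_0)(z_5-z_1)/8$ is a nonzero algebraic integer. All its conjugates have modulus at most $1/2$, which is impossible. ∎

A *quasi-polynomial* is a finite sum $\sum_\zeta\zeta^jP_\zeta(j)$, with roots of unity $\zeta$ and nonzero vector polynomials $P_\zeta$. Its *period* is the lcm of the orders of the $\zeta$, and its *degree* is the largest $\deg P_\zeta$. It is a polynomial on each residue class modulo its period.

**Lemma 6 :** *Let $|I|\ge16\mu$. Let $A,B,A',B'$ be vector functions on $I$ such that*
$$A(j)+tB(j)=A'(j+D(t))+tB'(j+D(t))\tag{1}$$
*whenever $0\le t<\nu$ and both arguments lie in $I$. Then on $I_5$ they coincide with quasi-polynomials which have the following properties.*

(i) *Identity (1) holds for all $j,t\in\mathbb Z$. The pairs $(A,B)$ and $(A',B')$ have the same period, which divides $d$.*

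(ii) *If $\deg D\ge2$, all four functions are periodic.*

(iii) *$B$ and $B'$ have degree at most 1. If one of them is periodic, then $A$ and $A'$ have degree at most 1.*

**Proof :** Let $S$ be the shift in $j$. The system (1) holds on $I_1$, and its rows are $(1,t,-S^{D(t)},-tS^{D(t)})$. Some $4\times4$ minor $\Phi(S)$ is nonzero, by Lemma 5 with $\zeta=2$. The exponents in $\Phi$ and in its cofactors lie in $[-2\mu,2\mu]$.

Multiplying by the adjugate matrix shows that $\Phi(S)$ annihilates each of the four functions at every point of $I_3$. So on $I_5$ they coincide with solutions of this recurrence on $\mathbb Z$. For these extensions, the difference of the two sides of (1) satisfies the same recurrence, which has order at most $4\mu$. It vanishes on $I_6$, hence everywhere.

Decompose the extensions into components $\zeta^j\times$ polynomial. Each component satisfies (1). Fix one, let $r$ be the largest degree of its four polynomials, and denote their coefficients by subscripts. Lemma 5, applied to a nonzero coordinate of the coefficients of $j^r$, gives $\zeta^d=1$. It follows that $A_r=A'_r$ and $B_r=B'_r$, which proves the statement on periods.

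If $r\ge1$, the coefficient of $j^{r-1}$ shows that $rD(t)(A'_r+tB'_r)$ is affine in $t$. This holds at more than $n+1$ points, hence identically. So $D(t)=ut$ for some $u$, and
$$B'_r=0,\qquad A'_r\neq0,\qquad B_{r-1}=B'_{r-1}+ruA'_r .$$
If $r\ge2$, the coefficient of $j^{r-2}t^2$ gives $B'_{r-1}=-ruA'_r/2$. Then $B_{r-1}$ and $B'_{r-1}$ are both nonzero. If $r\ge3$, the coefficient of $j^{r-3}t^3$ gives $B'_{r-1}=-ruA'_r/3$, a contradiction. This proves (ii) and (iii).

In every case (1) has degree at most 3 in $t$ on each component. So it holds for all $t$. ∎

**Lemma 7 :** *Let $f,f'$ be real functions on $I\times\{0,\dots,\nu-1\}$, with $f(j,t)=f'(j+D(t),t)$ whenever both sides are defined. Suppose that each $f'(j,\cdot)$ is a polynomial of degree at most $n$, and that each $f(j,\cdot)$ is constant or strictly increasing. If $f(j,\cdot)$ is constant for $2\mu$ consecutive $j$ in $I_1$, then it is constant for all $j\in I_1$.*

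**Proof :** Order the $\nu$ values of $t$ by $D(t)$, and let $t,t'$ be the first two. Since $D$ takes each value at most $n$ times, there are $n+1$ values $s$ at which $D(s)$ exceeds both $D(t)$ and $D(t')$. Let $L_s$ be their Lagrange polynomials. Interpolating $f'$ gives, for $j\in I_1$,
$$f(j,t)=\sum_sL_s(t)\,f(j+D(t)-D(s),s),$$
and likewise for $t'$.

Suppose that $j$ is the first nonconstant place of $I_1$ to the right of the given ones. At the $2\mu$ places before $j$, the second argument of $f$ is irrelevant. Using the formula for $t$ and then for $t'$, we get
$$f(j,t)=\sum_{s,s'}L_s(t)L_{s'}(t')\,f\big(j+D(t)+D(t')-D(s)-D(s'),0\big).$$
This is symmetric in $t$ and $t'$. So $f(j,t)=f(j,t')$, a contradiction. The left side is treated by reflection. ∎

### 4.5. Continuation along an arm

A *word frame* of depth $m$ has values
$$U_i=X_{i-1}\cdots X_0\,v\,Y_0\cdots Y_{i-1},$$
where $X$ and $Y$ are word frames of depth $m-1$, empty if $m=0$. Its letters are vectors, polynomial of total degree at most $n$ in the nested indices. We assume $m<n$.

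Lay the blocks $U_0U_1U_2\cdots$ along $\mathbb Z$ from some origin, and let $s_i$ be the position of the core $v$ of $U_i$. Then
$$\lambda_i:=s_{i+1}-s_i=|U_i|+|X_i|,\qquad |U_i|\le\lambda_i\le|U_{i+1}|.$$
For $i'\ge i$, block $i'$ contains a copy of block $i$ displaced by $s_{i'}-s_i$. The letters of this copy are polynomial in $i'$.

Fix a quasi-polynomial $\varphi$ of degree at most 1 and period $p$. A block *spells* $\varphi$ if its letter at each position $j$ is $\varphi(j)$. By reflection, the following lemmas also apply to blocks laid from right to left.

**Lemma 8 :** *Suppose that the blocks $i_0,\dots,i_0+2n+3$ spell $\varphi$, and that one of the following holds:*

(a) *$|U_i|$ is a constant, at least $p/2$;*

(b) *$|U_{i_0}|\ge2p$;*

(c) *$|U_{i_0}|\ge p$ and $\varphi$ is periodic.*

*Then $s_i$ is constant modulo $p$ for all $i$.*

**Proof :** There is an interval of values of $j$ for which $\varphi(s_i+j)$ is a polynomial in $i$, of degree at most $n$, on $[i_0,i_0+2n]$. It has length $2p$ in cases (a) and (b), and length $p$ in case (c). In case (a) we use four adjacent blocks, and otherwise the copies of block $i_0$.

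The $(n+1)$-th differences in $i$ are quasi-polynomials in $j$ which vanish on this interval, hence everywhere. Take the leading coefficient of a component $\zeta$ of $\varphi$. We find that $\zeta^{s_i}$ agrees at $2n+1$ integers with a polynomial $P$ of degree at most $n$. Then $|P|^2=1$ on the real line, so $P$ is constant. Thus $\zeta^{s_i}$ is constant for all $i$, for every component $\zeta$. ∎

From now on,
$$M=200\nu^2 .$$

**Lemma 9 :** *Assume that $\varphi$ is periodic or that the letters are affine in the indices. Let $i_0\ge6\cdot10^6\nu^5$. Suppose that the blocks $i_0\le i<i_0+M$ spell $\varphi$ and have length at least $p$. Then $p$ divides the length of every core, and every block spells $\varphi$.*

**Proof :** *First step : $s_i$ is constant modulo $p$.*

By Lemma 8, it suffices to exclude the case where $\varphi$ is not periodic, $|U_i|$ is not constant, and $|U_{i_0}|<2p$. In this case the letters are affine and $\deg s_i\ge2$. By Lemma 2, $p\le\lambda_i\le3p$ on the given range. Put $\beta(j)=\varphi(j+p)-\varphi(j)$, a function with period $p$. Put also $\tau=50n\nu$ and $Q=100\nu$.

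For each $i\in[i_0,i_0+\tau]$, choose integers $1\le r\le Q$ and $l\ge1$ which minimize the oscillation $\mu_i$ of
$$D_i(t)=s_{i+rt}-s_i-lpt .$$
By Dirichlet's approximation theorem, some choice has $|r\lambda_i-lp|\le p/Q$. By Lemma 2,
$$Q(\lambda_{i+Q\nu}-\lambda_i)\le12n\nu Q^2p/i\le p/Q .$$
With that choice the first $\nu-1$ increments of $D_i$ have modulus at most $2p/Q$. Hence $\mu_i\le p/50$.

For $j$ in block $i$ and $0\le t<\nu$, the vector
$$\varphi(j+s_{i+rt}-s_i)=\varphi(j+D_i(t))+t\,l\,\beta(j+D_i(t))$$
is affine in $t$. Apply Lemma 6(ii). On block $i$, less $5\mu_i$ points at each end, the pair $(\varphi,\beta)$ agrees with a function of period at most $\mu_i$. This property survives translation by multiples of $p$.

Let $\sigma_i$ be the first position of block $i$, minus $ip$. It is nondecreasing for $i\ge i_0$. The property just obtained holds on each interval
$$[\sigma_i+5\mu_i,\ \sigma_{i+1}+p-5\mu_i).$$
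Two consecutive intervals share $[\sigma_{i+1}+p/10,\ \sigma_{i+1}+9p/10)$. By the Fine–Wilf theorem, a single periodic function serves on their whole union.

The polynomial $\theta(t)=\sigma_{i_0+t}-\sigma_{i_0}$ is positive. The choice $r=l=1$ and Lemma 2 give
$$\mu_i\le\sigma_{i+\nu}-\sigma_i\le\mu^*:=\theta(\tau+\nu)-\theta(\tau)\le\theta(\tau)/11 .$$
So the union has length at least $p+\theta(\tau)-10\mu^*\ge p+\mu^*$. Hence, for some $0<p'\le\mu^*$, the equality $(\varphi,\beta)(j+p')=(\varphi,\beta)(j)$ holds for $p$ consecutive $j$. This equality is invariant under $j\mapsto j\pm p$. So $\varphi$ is periodic, a contradiction.

*Second step : divisibility.*

We prove the following by induction on the depth $m$. If $s_i$ is constant modulo $p$, and one block $U_t$ with $t\ge3n+9+m$ spells $\varphi$, then $p$ divides all core lengths.

Since $p$ divides every $\lambda_i$, it divides $|v|+|X_0|$ and $P(i)=|Y_i|+|X_{i+1}|$. If $P=0$, we are done. If $P$ is a nonzero constant, then $X$ or $Y$ satisfies (a). If $P$ is not constant, then $P(n+4)\ge4p$, so $X$ or $Y$ satisfies (b) at the index $n+5$.

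The blocks of $X$ and $Y$ of index less than $t$ spell $\varphi$ inside $U_t$. Lemma 8 and the induction hypothesis therefore apply to the arm just found. The block lengths of the other arm are then multiples of $p$. So that arm is empty, or it satisfies (a) or (b) at the index $n+5$ and is treated in the same way. Finally $p$ divides $|v|$.

*Third step : continuation.*

The position of a given core letter is a polynomial of degree at most $n$ in its indices, and its residue modulo $p$ is now fixed. So the letter minus $\varphi(\text{position})$ is a polynomial of degree at most $n$. It vanishes for $M$ consecutive values of the outer index and for all admissible inner indices. These include a grid with $n+1$ values in each variable, so the polynomial is zero. ∎

We now read an arm of a tree frame of depth $n$ along its hole path, and lay its blocks along $\mathbb Z$.

**Lemma 10 :** *Let $\Psi(j,k)=A(j)+(k-K)B(j)$, where $(A,B)$ is a quasi-polynomial of period $p$. Assume that $\deg B\le1$, that $\deg A\le1$ if $B$ is periodic, and that the tooth size given by $\Psi$ is independent of $k$ and periodic in $j$.*

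*Let $i_0\ge6\cdot10^6\nu^5$. Suppose that the blocks $i_0\le i<i_0+M$ of the arm have length at least $p$ and spell $\Psi(\cdot,k)$ at two ranks $k$. Then $p$ divides all block lengths, and every block spells $\Psi(\cdot,k)$ at every rank $k$ at which it occurs.*

**Proof :** We apply Lemma 9 three times.

The tooth sizes form a word frame, and we first apply the lemma to it. All teeth are therefore bounded, so all nested arms off the hole path are trivial. The full letters then have fixed shapes, and are affine in $k$ and the indices.

Next we apply it to the coefficients of $k$, which spell $B$. These take finitely many values. So $B$ is bounded on a half-line, hence periodic.

Now $\deg A\le1$, and we apply the lemma to $(A,B)$. ∎

### 4.6. Proof of Theorem 3(a)

By Lemma 1, it suffices to treat frames of depth $n$. We use induction on $n$. Let $T$ and $T'$ agree on $[K_0,K_0+5n+10]$, where $K_0\ge10^7\nu^5$. By Lemma 2, every positive polynomial of degree at most $n$ varies by a factor of at most $1.01$ on $[K_0-3M,\ K_0+5n+10]$.

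Call a node *heavy* if it carries more than half the leaves of its tree. Of two heavy nodes, one is a prefix of the other. In our range, $\eta_k$ and $\eta'_k$ are heavy in $T_{k+1}$. If $|\eta_k|=|\eta'_k|$ identically, they are therefore equal, and Lemma 3 concludes. We assume from now on that these two polynomials differ.

**First step : a common path.**

Let $\mathrm{wt}(u)$ be the number of leaves of $T_{K_0}$ below $u$, or 0 if $u$ is not a node. Put $\varepsilon=|T_{K_0}|/100$ and $a_k=\eta_{k-1}\cdots\eta_{K_0}$. In $T_k$, the address $a_ku$ carries between $\mathrm{wt}(u)$ and $\mathrm{wt}(u)+\varepsilon$ leaves, and so does $a'_ku$.

Both $a_k$ and $a'_k$ are heavy, so one is the other followed by a word $\delta_k$. Therefore $\mathrm{wt}(\delta_ku)\ge\mathrm{wt}(u)-\varepsilon$ for every $u$. It follows that $\delta_k\delta_l$ and $\delta_l\delta_k$ are heavy in $T_{K_0}$, hence equal. The $\delta_k$ are not all empty, so they are powers of one nonempty word $\rho$.

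The *spine* of $T_k$ is the path $a_k\rho^\omega=a'_k\rho^\omega$, followed until it reaches a leaf. Let $\ell_k$ be its length.

Take $u=\eta_{K_0-1}\cdots\eta_{K_0-3M}$ and a nonempty $\delta_k$. Both $u$ and $\delta_ku$ are heavy in $T_{K_0}$. So $u$ is a prefix of $\delta_ku$, and hence of $\rho^\omega$. The same holds for $T'$. Thus the spine follows both upper arms through all blocks of index at least $K_0-3M$.

For each frame, the ranks at which the spine ends at the tip of a nontrivial lower arm form an initial segment of our range, and the arm is always the same. At the remaining ranks, $\ell_k-|a_k|$ (respectively $\ell_k-|a'_k|$) is constant.

These two segments cut the range into at most three intervals. Beyond both segments $|a_k|-|a'_k|$ is constant, so that interval has at most $n$ elements. One of the other two therefore contains an interval $J=[K,K+\nu)$.

The *spinal arms* of a frame are its upper arm and the nontrivial lower arm at whose tip the spine ends on $J$. If there is no such lower arm, we take one with empty blocks. Let $\gamma_i,\gamma'_i$ be the hole addresses of the lower spinal blocks. Comparing the two expressions for $\ell_{i+1}-\ell_i$ on $J$ gives the polynomial identity
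$$|\eta_i|-|\eta'_i|=|\gamma'_i|-|\gamma_i| .\tag{2}$$
Let $D(t)=\sum_{K\le i<K+t}(|\eta_i|-|\eta'_i|)$, and define $\mu$ and $d$ as in 4.4. Then $d$ divides (2) for every $i$.

Number the letters of the spine of $T_K$ by $I=[0,\ell_K)$. In each frame, let a letter keep its position when the rank changes, and extend the numbering in both directions. At rank $k$, position $j$ for $T$ is then position $j+D(k-K)$ for $T'$.

**Second step : the middle of the spine.**

The *advance* of a spinal arm is the total length of its blocks $K\le i<K+\nu-1$. Among the two upper arms, call one with the larger advance *leading*, and do the same for the lower arms. A leading arm has advance at least $\mu$. By (2), each frame has a spinal arm with advance at least $\mu/2$.

In an arm with advance at least $\mu/2$, each block $K-3M\le i<K$ has length at least $\mu/(3\nu)$. So each of the three groups of $M$ consecutive such blocks has length greater than $500\mu$. In particular the *middle group*, $K-2M\le i<K-M$, lies in $I_{500}$. Its teeth do not grow with $k$.

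In either frame, the size of a tooth at a position in $I$ is a polynomial in $k$ of degree at most $n$. It is constant or strictly increasing on $J$. Apply Lemma 7 in both directions. No tooth at a position in $I_1$ grows, in either frame. The letters there are therefore affine in $k$.

Lemma 6 now gives quasi-polynomial formulas
$$\Psi(j,k)=A(j)+(k-K)B(j),\qquad\Psi'(j,k)=A'(j)+(k-K)B'(j)$$
for the letters of $T$ and $T'$ at positions in $I_6$ and ranks in $J$. They have a common period $p$ dividing $d$, and
$$\Psi(j,k)=\Psi'(j+D(k-K),k)\qquad\text{for all }j,k .\tag{3}$$
The indicator coordinates of $B$ and $B'$ vanish on $I_6$, hence everywhere. By (3), those of $A$ and $A'$ are periodic. So both formulas satisfy the assumptions of Lemma 10.

**Third step : the arms.**

Let $P(i)$ be the block length of a leading arm, and $\bar P(i)$ that of the other frame's arm at the same end. Since $P\ne\bar P$, some $k\in J$ has $P(k)\ge\bar P(k)+d$.

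We claim that $P(i)\ge d$ in the middle group. Otherwise $\bar P(i)\ge P(i)$, because the two are congruent modulo $d$. Then $P(k)\ge P(i)+d>2P(i)$, which contradicts the factor $1.01$.

Lemma 10 therefore applies to both leading arms. Their blocks of index at least $K-2M$, together with the positions in $I_6$, cover the spine at each rank of $J$. By (3), the whole spine spells $\Psi$ in the positions of $T$, and $\Psi'$ in those of $T'$.

By (2), the block lengths of the other spinal arms are multiples of $p$. Each of these arms is thus trivial, or has length at least $p$ in its middle group. Lemma 10 applies in the latter case as well.

**Fourth step : the cores.**

In $T_K$, the spine and the hole path of the upper arm both spell $\Psi$, so they take the same turns. Hence the spine crosses the whole upper arm and enters the core.

No tooth grows on $J$, so every lower arm which is not spinal is trivial. The core letters on the spine are therefore affine in $k$. They agree with $\Psi$ on $J$, hence at all ranks.

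So for every $k\ge0$, the tree $T_k$ consists of a path which spells $\Psi(\cdot,k)$, followed by a leaf whose label is affine in $k$. The same holds for $T'_k$ and $\Psi'$. The lengths of the two paths are polynomials of degree at most $n$ which agree on $J$, so they are equal. The last labels are equal for the same reason. Finally, (3) identifies the letters at equal depths. Hence $T_k=T'_k$ for all $k$. ∎

## 5. CONCLUSION

For linear programs with separate accumulators, the characterization of [3] holds for any number of matching steps. The link between growth and number of examples anticipated there also holds in order of magnitude: the least size of a test set for scheme $n$ lies between $n+2$ and $5n+11$. For one step, the shortest initial test set has exactly five elements.

For $n\ge2$ we have not determined the shortest initial test set. It has at least $n+4$ elements and at most $O(n^5)$. Our threshold has not been optimized and is far too large for practical use. It remains open whether the first $O(n)$ examples suffice.

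## REFERENCES

- [1] FINE N.J., WILF H.S. : "Uniqueness theorems for periodic functions", Proc. Amer. Math. Soc. 16 (1965), 109–114.
- [2] HOLUB Š., KORTELAINEN J. : "On systems of word equations with simple loop sets", Theoret. Comput. Sci. 380 (2007), 363–372.
- [3] JOUANNAUD J.P., KODRATOFF Y. : "Characterization of a class of functions synthesized from examples by a Summers like method using a 'B.M.W.' matching technique", Proc. 6th IJCAI (1979).
- [4] KITZELMANN E., SCHMID U. : "Inductive synthesis of functional programs: an explanation based generalization approach", J. Machine Learning Research 7 (2006), 429–454.
- [5] KODRATOFF Y. : "A class of functions synthesized from a finite number of examples and a LISP program scheme", Int. J. Comp. and Inf. Sci. 8, no. 6 (1979).
- [6] LE BLANC G. : "BMWk revisited: generalization and formalization of an algorithm for detecting recursive relations in term sequences", Proc. European Conference on Machine Learning (1994).
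- [7] MANETH S. : "Equivalence problems for tree transducers: a brief survey", arXiv:1405.5597 (2014).
- [8] MAYER M., HAMZA J., KUNČAK V. : "Polynomial-time proactive synthesis of tree-to-string functions from examples", arXiv:1701.04288 (2017).
- [9] SAARELA A. : "Systems of word equations, polynomials and linear algebra: a new approach", European J. Combin. 47 (2015), 1–14.
- [10] SUMMERS P.D. : "A methodology for LISP program construction from examples", J. ACM 24 (1977), 161–175.
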